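\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\lQ}{\underline{Q}}
\newcommand{\lT}{\underline{T}}
\newcommand{\uT}{\overline{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{Imprecise Continuous-Time Markov Chains:\\ Bounded Variation and Error Bounds without Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
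The lower expectations of an imprecise continuous-time Markov chain solve a non-linear differential equation. The usual error bounds for this equation either grow with time or involve a coefficient of ergodicity. We prove that for every such chain on $N$ states, the lower expectation of a $[0,1]$-valued function has total variation $O(N\log N)$ over the entire time axis. This is optimal up to the logarithm, and the variation can be exponential in $N$ if superadditivity is dropped. We derive three guarantees that need no ergodicity: a time-uniform error bound for the standard approximation method, an enclosure for limit values, and a perturbation bound. According to the last, relative errors $\epsilon$ in the transition rates change every lower and upper transition probability by $O(N^{3/2}\sqrt{\log N}\,\epsilon)$. For a small probability $p$, the same bound holds for the relative change, up to a factor that is polylogarithmic in $1/p$.
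\end{abstract}

\section{Introduction}

A continuous-time Markov chain is called imprecise if its transition rates are only known to lie in some set, within which they may vary over time \citep{Skulj15,Krak17}. The tightest lower bound $\lT_tf$ on the expectation of a function $f$ at time $t$ solves a non-linear differential equation, which also gives the value of a finite-horizon Markov decision process. This equation has to be solved numerically. Since the point of the model is to give reliable bounds, the errors have to be bounded too.

The difficulty is that errors accumulate. For a fixed step size, the general bounds of \citet{Krak17}, \citet{Sorin16}, \citet{Fearnley10} and \citet{Skulj20} grow with $t$. \citet{EDB} removed this growth for ergodic chains, at the price of a factor $1/(1-\beta)$, where $\beta$ is a coefficient of ergodicity. This coefficient is hard to compute and can be arbitrarily close to one. Their computable upper bound on it can even equal one for an ergodic chain, as their counterexample to their own Proposition~11 shows. They close by asking whether guaranteed bounds have to be so conservative. The time-uniform perturbation bounds of \citet{Mitrophanov03} for precise chains and of \citet{Skulj16} for imprecise discrete-time chains also depend on the rate of convergence.

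We show that a finite state space is enough to keep errors from accumulating. Our main result is that, on $N$ states, each component of $t\mapsto\lT_tf$ has total variation $O(N\log N)$ times the range of $f$, whatever the rates. \citet{DeBock17} proved that $\lT_tf$ converges, but his result does not limit how far it travels first. For precise chains, related estimates come from linear theory \citep{Boyd87,Yao02}, which is not available here. Nor does the result follow from non-expansiveness: we construct monotone non-expansive flows whose variation is exponential in $N$.

We then use the main result to remove the coefficient of ergodicity from the bounds for discretisation errors, for limit values and for errors in the rates. The closest precedents that we know for the last of these are the entrywise bounds of \citet{OCinneide93} for stationary distributions (see also \citealp{Thiede15}) and of \citet{Solan03} for discounted values. Those concern quantities that are determined by homogeneous chains. Lower expectations are attained by inhomogeneous chains, and we show that such chains can be exponentially sensitive to their rates. Their lower envelope is nevertheless only polynomially sensitive.

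The main text states and discusses the results. All proofs are in the Appendix.

\section{Mathematical preliminaries}

\subsection{Functions and norms}
The state space $\X$ has $N\geq2$ elements, and $\Lf$ is the space of real functions on $\X$. Inequalities between functions are pointwise, and $\mathbb{I}_x$ is the indicator of the state $x$. We write $\norm{f}:=\max\abs{f}$, $\norm{f}_v:=\max f-\min f$ and $a_+:=\max\{a,0\}$. The total variation of a real function of $t$ is always taken over $[0,\infty)$.

\subsection{Lower transition rate operators}
\begin{definition}
A map $\lQ\colon\Lf\to\Lf$ is a \emph{lower transition rate operator} if
\begin{itemize}
\item[R1:] $\lQ\gamma=0$ for constant $\gamma$;
\item[R2:] $\lQ(f+g)\geq\lQ f+\lQ g$ for $f,g\in\Lf$ (superadditivity);
\item[R3:] $\lQ(\mu f)=\mu\lQ f$ for $f\in\Lf$ and $\mu\geq0$;
\item[R4:] $[\lQ\mathbb{I}_x](y)\geq0$ for $x\neq y$.
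\end{itemize}
\end{definition}
Its norm is $\norm{\lQ}:=\sup\{\norm{\lQ f}\colon\norm{f}=1\}$. By R2, $\norm{\lQ f-\lQ g}\leq\norm{\lQ}\norm{f-g}$.

The linear operators of this kind are the rate matrices. The lower envelope of any non-empty bounded set of rate matrices is a lower transition rate operator. Conversely, let $\Qs$ be the set of rate matrices $Q$ with $Qf\geq\lQ f$ for all $f$. Then $\Qs$ is non-empty and bounded, and for each $f$ it contains a $Q$ with $Qf=\lQ f$ \citep[Proposition~7.6]{Krak17}. By its definition, $\Qs$ is closed and convex, and the rows of its members can be chosen independently of each other.

\begin{example}\label{ex:binary}
Let $\X=\{0,1\}$, and let the rate out of state $x$ range over $[\underline q_x,\overline q_x]$. If $\underline q_0=\underline q_1=0$ and both upper rates are positive, the lower envelope is the operator in the counterexample of \citet{EDB}.
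\end{example}

\section{Imprecise continuous-time Markov chains}\label{sec:chains}

For $f\in\Lf$, let $u_t=\lT_tf$ be the unique solution of
\begin{equation}\label{eq:ode}
u_t'=\lQ u_t,\qquad u_0=f,
\end{equation}
and let $\uT_tf:=-\lT_t(-f)$. The operators $\lT_t$ form a semigroup. They are monotone, and $\lT_t(\alpha f+\gamma)=\alpha\lT_tf+\gamma$ for constants $\alpha\geq0$ and $\gamma$. Hence they are non-expansive. The limit $\lT_\infty f:=\lim_{t\to\infty}\lT_tf$ exists, and $\lQ$ is called \emph{ergodic} if this limit is constant for every $f$ \citep{DeBock17}. The operator $I+\delta\lQ$ is monotone and non-expansive whenever $0\leq\delta\norm{\lQ}\leq2$ \citep[Proposition~3]{EDB}.

A \emph{policy} is a measurable map $s\mapsto Q_s\in\Qs$. It determines an inhomogeneous Markov chain $(X_s)$. For any horizon $H$, the drift of $u_{H-s}(X_s)$ is $[Q_su_{H-s}-\lQ u_{H-s}](X_s)\geq0$, so
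\begin{equation}\label{eq:sub}
u_{H-s}(X_s),\ 0\leq s\leq H,\text{ is a submartingale under every policy.}
\end{equation}
By measurable selection, some policy makes the drift zero, and the process is then a martingale. We call this policy \emph{optimal} for $H$. In particular, $[\lT_tf](x)$ and $[\uT_tf](x)$ are the minimum and maximum of $\E(f(X_t)\mid X_0=x)$ over all policies.

\section{Bounded variation}\label{sec:variation}

\subsection{The main result}
Put $K_N:=6000\,N\ln(eN)$. We make no attempt to optimise numerical constants.

\begin{theorem}\label{th:main}
For every lower transition rate operator $\lQ$ on $N$ states and every $f\in\Lf$,
\[
\int_0^\infty\max\lQ\,\lT_tf\dd t\leq K_N\norm{f}_v.
\]
Consequently, for every state $x$, the functions $t\mapsto[\lT_tf](x)$ and $t\mapsto[\uT_tf](x)$ have total variation at most $(2K_N+1)\norm{f}_v$, and
\begin{equation}\label{eq:length}
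\int_0^\infty\norm{\lQ\,\lT_tf}\dd t\leq N(2K_N+1)\norm{f}_v.
\end{equation}
\end{theorem}

The set $\Qs$ may have infinitely many extreme points, with rates on infinitely many time scales. Even so, a lower probability can change by $\epsilon$ on only $O(N\log N/\epsilon)$ disjoint time intervals. To deal with rare events, we also need a version on a logarithmic scale.

\begin{theorem}\label{th:log}
Let $\lQ$ be a lower transition rate operator on $N$ states, $0\leq f\leq1$, $x\in\X$ and $0<\ell\leq1$. Then $t\mapsto\ln(\ell+[\lT_tf](x))$ and $t\mapsto\ln(\ell+[\uT_tf](x))$ have total variation at most
\[
\ln(1+1/\ell)\,\big(1+12000\,N\ln(2eN/\ell)\big).
\]
\end{theorem}

\subsection{Lower bounds}
The bound on the variation of a component cannot be less than linear in $N$.

\begin{proposition}\label{pr:cycle}
For every $N\geq3$ there are a rate matrix $Q$ and a non-constant $f$ such that a component of $e^{tQ}f$ has total variation at least $N\norm{f}_v/17$.
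\end{proposition}

Superadditivity is what makes the bound polynomial. The operators in the next proposition are built from both minima and maxima, as in a two-player game.

\begin{proposition}\label{pr:game}
For every $k\geq1$ there are a Lipschitz operator $G$ on $N=2k+2$ states and a function $0\leq f\leq1$ with the following properties. The operator satisfies R1, R3 and R4, and its flow is monotone and non-expansive. A component of the solution of $g_t'=Gg_t$, $g_0=f$, has total variation at least $2^{k-2}$.
\end{proposition}

\subsection{Leak rates}
The proof of Theorem~\ref{th:main} is organised around the following quantity.

\begin{definition}
The \emph{leak rate} of a non-empty set $D\subseteq\X$ is
\[
\lambda(D):=\max_{0\leq h\leq1}\ \min_{x\in D}\,[\lQ h](x),
\]
and $\lambda(\emptyset):=\infty$.
\end{definition}

Leak rates are non-negative, they do not increase when $D$ grows, and $\lambda(\X)=0$. They measure how fast the chain is forced out of $D$; see Lemma~\ref{le:leak}.

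A convexity argument first shows that the solution moves with speed $O(N/t)$. This alone is not integrable. However, a lower expectation can hardly increase in a state to which the chain can keep returning. At each time scale we therefore group the states into cells, and show that $N$ can essentially be replaced by the number of cells that the chain is forced to leave. After a further $O(\log N)$ doublings of the time scale, the number of cells has dropped by at least half that number. This resembles the hierarchy of cycles of \citet{FW} and the end components of \citet{deAlfaro97}, but we assume no separation of time scales.

\section{Error bounds without ergodicity}\label{sec:errors}

\subsection{Approximating on a grid}
The methods of \citet{Krak17} and \citet{EDB} approximate $\lT_tf$ by
\[
\Phi f:=(I+\delta_n\lQ)\cdots(I+\delta_1\lQ)f,\qquad \delta_1+\dots+\delta_n=t.
\]
With steps of size $\delta$, their general a priori error bound is $\delta t\norm{\lQ}^2\norm{f}_v/2$. The factor $t\norm{\lQ}$ can be replaced by a function of $N$.

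\begin{theorem}\label{th:euler}
Let $\lQ$ be a lower transition rate operator on $N$ states. If $0\leq\delta_i\leq\delta$ for all $i$ and $\delta\norm{\lQ}\leq2$, then for every $f\in\Lf$,
\[
\norm{\lT_tf-\Phi f}\leq N(2K_N+1)\,\delta\norm{\lQ}\norm{f}_v.
\]
\end{theorem}

One step size, chosen in advance, thus guarantees a given accuracy at all times. Proposition~9 of \citet{EDB} gives such a guarantee only for ergodic chains, and only once a coefficient of ergodicity has been bounded away from one.

\subsection{Approximating limit values}
The solution of Eqn.~\eqref{eq:ode} may keep decreasing for a long time, but its remaining increase is easy to control. This gives an enclosure for the limit. Let $h_t$ be the largest function $h$ with
\[
h\leq\lT_tf\qquad\text{and}\qquad\lQ h\geq0.
\]
It exists, and it is found by maximising $\sum_xh(x)$ under these convex constraints.

\begin{proposition}\label{pr:limit}
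Let $\lQ$ be a lower transition rate operator on $N$ states, and let $F$ be maximal under inclusion among the sets with positive leak rate. Then for all $f\in\Lf$ and $t>0$,
\[
h_t\leq\lT_\infty f\leq h_t+\frac{800N^2}{\sqrt{\lambda(F)t}}\norm{f}_v.
\]
\end{proposition}

A greedy pass through the states finds such an $F$ with $N$ evaluations of $\lambda$, each of which is a concave maximisation. Replacing $\lT_tf$ by an approximation changes $h_t$ by at most the approximation error.

\begin{example}
In Example~\ref{ex:binary}, $\lambda(\{x\})=\underline q_x$. For the operator of the counterexample we get $F=\emptyset$, so the enclosure has width zero. Only constants satisfy $\lQ h\geq0$, and hence $\lT_\infty f=\min\lT_tf=\min f$.
\end{example}

\subsection{Errors in the rates}
Rates that have been estimated or rounded typically carry relative errors. We call two rate matrices \emph{$\epsilon$-close} if
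\[
e^{-\epsilon}Q(x,y)\leq Q'(x,y)\leq e^{\epsilon}Q(x,y)\qquad\text{for all }x\neq y.
\]
Two lower transition rate operators are \emph{$\epsilon$-close} if they are the lower envelopes of two bounded sets of rate matrices such that each member of either set is $\epsilon$-close to a member of the other. For instance, this holds for two interval models whose corresponding endpoints agree up to a factor $e^{\epsilon}$. Define the increasing function
\[
\omega(q):=q\,\ln(e^2/q)\sqrt{\ln(eN/q)}\quad\text{for }0<q\leq1,\qquad\omega(0):=0.
\]

\begin{theorem}\label{th:pert}
Let $\lQ$ and $\lQ'$ be $\epsilon$-close lower transition rate operators on $N$ states, with semigroups $\lT_t$ and $\lT'_t$. Let $0\leq f\leq1$, $x\in\X$ and $t\in[0,\infty]$, and put $p:=[\lT_tf](x)$ and $p':=[\lT'_tf](x)$. Then
\[
\abs{p-p'}\leq6000\,N^{3/2}\epsilon\;\omega(\max\{p,p'\}).
\]
The same holds for upper expectations.
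\end{theorem}

The absolute error is therefore $O(N^{3/2}\sqrt{\log N}\,\epsilon)$. If $p>0$, the relative error satisfies
\[
\frac{\abs{p-p'}}{\max\{p,p'\}}\leq6000\,N^{3/2}\epsilon\,\ln(e^2/p)\sqrt{\ln(eN/p)}.
\]
A factor $\ln(1/p)$ is unavoidable, as the survival probability $p=e^{-qt}$ of a single state shows.

The first part of the next proposition shows that the exponent $3/2$ cannot be lowered. The second shows that Theorem~\ref{th:pert} does not follow from a corresponding bound for all inhomogeneous chains, because no polynomial bound holds for those.

\begin{proposition}\label{pr:sharp}
\begin{itemize}
\item[(i)] There is a constant $c>0$ such that for all $N\geq2$ and $\epsilon>0$, some $\epsilon$-close rate matrices $Q,Q'$ on $N$ states, some $t$ and some $0\leq f\leq1$ satisfy $\norm{e^{tQ}f-e^{tQ'}f}\geq c\min\{1,N^{3/2}\epsilon\}$.
\item[(ii)] For every $k\geq0$ and all sufficiently small $\epsilon>0$, there are two inhomogeneous chains on $2k+3$ states whose rate matrices are $\epsilon$-close at all times, and for which some transition probability differs by at least $(3/2)^k\epsilon/5$.
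\end{itemize}
\end{proposition}

\section{Conclusion}
The lower and upper expectations of a finite imprecise continuous-time Markov chain have a total variation that is at most nearly linear in the number of states. As a result, neither discretisation errors nor relative errors in the rates accumulate indefinitely, and limit values can be enclosed without assuming ergodicity.

Our constants are far too large to compete with a posteriori estimates on small examples, and reducing them is the main practical problem. Two theoretical gaps also remain. We do not know whether the logarithm in Theorem~\ref{th:main} is necessary, or whether the additional factor $N$ in Eqn.~\eqref{eq:length} is.

\appendix

\section{Extra material and proofs for Section~\ref{sec:variation}}\label{app:variation}

After translating and rescaling, we may assume that $0\leq f\leq1$. We write $u_t=\lT_tf$.

To prove Theorems~\ref{th:main} and~\ref{th:log} together, we let $\varphi$ be one of the following increasing bijections of $[0,1]$, where $0<\ell\leq1$:
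\[
a\mapsto a,\qquad a\mapsto\varphi_\ell(a):=\frac{\ln(1+a/\ell)}{\ln(1+1/\ell)},\qquad a\mapsto1-\varphi_\ell(1-a).
\]
Let $\Gamma:=\max\varphi'$. Then $\Gamma=1$ in the first case and $1\leq\Gamma\leq2/\ell$ in the others.

In each case, an inequality $\varphi(a')-\varphi(a)\leq c$ is equivalent to $a'\leq\alpha a+\gamma$, where $\alpha>0$ and $\gamma$ do not depend on $a$ or $a'$. Hence, if $L$ is a linear expectation or a functional $[\lT_s\,\cdot\,](x)$, then
\begin{equation}\label{eq:gauge}
\varphi(Lg)-\varphi(Lh)\leq\max\big(\varphi(g)-\varphi(h)\big)\qquad\text{for }0\leq g,h\leq1.
\end{equation}
By the semigroup property, the curve $w_t:=\varphi(u_t)$ therefore satisfies
\begin{equation}\label{eq:incr}
t\mapsto\max(w_{t+\delta}-w_t)\text{ is non-increasing for every }\delta\geq0.
\end{equation}
The same is true for the curve $1-u_t$.

\subsection{The speed of the solution}
In this subsection, $w\colon[0,\infty)\to[0,1]^\X$ is any continuously differentiable curve that satisfies \eqref{eq:incr}. Its largest rate of increase $M(t):=\max w_t'$ is then non-increasing. It is also non-negative, because $w$ is bounded. For $v\geq0$, define
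\[
a_x(t,v):=\sup_{s\geq t}\big(w_s(x)-w_t(x)-v(s-t)\big),\qquad A(t,v):=\max_xa_x(t,v).
\]
The function $A$ takes values in $[0,1]$ and is locally Lipschitz in $t$. It is non-increasing in $v$ and, by \eqref{eq:incr}, in $t$. Moreover, $A(t,v)>0$ if and only if $v<M(t)$.

\begin{lemma}\label{le:speed}
For all $t,v\geq0$ and $r>0$, $M(t+r)\leq v+4NA(t,v)/r$.
\end{lemma}
\begin{proof}
Suppose that $a_x(s,q)>0$. Then $\sup_{s'\geq s}(w_{s'}(x)-qs')$ is locally constant in $s$, so $\partial_sa_x(s,q)=q-w_s'(x)$. Thus, for each $q$ and almost every $s$ with $M(s)>q$, there is a state $x$ with
\[
-\partial_sA(s,q)=w_s'(x)-q.
\]
The left-hand side is non-negative. It is therefore at least
\[
d(s,q):=\min\{w_s'(x)-q\colon x\in\X,\ w_s'(x)\geq q\}.
\]
Put $d(s,q):=0$ for $q\geq M(s)$, and $y(s):=(M(s)-v)_+$. The numbers $w_s'(x)$ cut $[v,v+y(s)]$ into at most $N$ intervals, so $\int_v^\infty d(s,q)\dd q\geq y(s)^2/(2N)$.

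Let $b:=2NA(t,v)$. If $b=0$, then $M(t)\leq v$ and we are done. Otherwise, Tonelli's theorem gives, for $s\geq t$,
\[
E(s):=\int_s^\infty y(s')^2\dd s'\leq2N\int_v^{v+y(s)}A(s,q)\dd q\leq b\,y(s).
\]
Hence $-E'=y^2\geq E^2/b^2$, and so $E(t+r/2)\leq2b^2/r$. Since $y$ is non-increasing, $(r/2)\,y(t+r)^2\leq E(t+r/2)$. It follows that $y(t+r)\leq2b/r$.
\end{proof}

Taking $t=v=0$ gives $M(r)\leq4N/r$. Applied to $u$ and $1-u$, this yields
\begin{equation}\label{eq:speed}
\norm{u_t'}\leq4N/t.
\end{equation}
The next lemma replaces $N$ by a smaller number if $A$ is nearly determined by few components.

\begin{lemma}\label{le:few}
Let $T,v_0>0$ and $0\leq\eta\leq1/(4N^3)$, and let $Y$ be a set of $n\geq0$ states. Suppose that
\begin{equation}\label{eq:few}
A(t,v)\leq\max_{x\in Y}a_x(t,v)+\eta\qquad\text{for all }t\geq T\text{ and }v\geq v_0,
\end{equation}
where an empty maximum is zero. Then $M(3T)\leq v_0+(32n+4)/T$.
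\end{lemma}
\begin{proof}
Put $V:=32n/T$. By Lemma~\ref{le:speed}, it suffices to show that $A(2T,v_0+V)\leq1/N$. This is clear if $n=0$. Suppose that $n\geq1$ and that the inequality fails.

Then $A>1/N$ on the rectangle $[T,2T]\times[v_0,v_0+V]$. For each point $(t,v)$ of this rectangle, choose a \emph{colour} $x\in Y$ and a time $s\geq t$ with
\begin{equation}\label{eq:colour}
w_s(x)-w_t(x)-v(s-t)\geq A(t,v)-\eta\geq1/(2N).
\end{equation}
Since $M(T)\leq4N/T$, we have $s-t\geq T/(8N^2)$.

Let $J:=16N^2n$, and consider the grid
\[
t_i:=T+iT/J\quad(0\leq i\leq J),\qquad v_j:=v_0+V-jV/(2n)\quad(0\leq j\leq2n).
\]
Its rectangles have area $\alpha:=16/J\geq4\eta$. For $0\leq i\leq J-2n$, the diagonal $(t_{i+j},v_j)_{j=0}^{2n}$ has $2n+1$ points and spans a time $T/(8N^2)$. Mark a point if an earlier point of its diagonal has the same colour. Each diagonal has at least $n+1$ marked points, so there are at least $nJ/2$ in all.

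Let $(t',v')$ be marked, and let $(t,v)$ be a point of the same colour $x$ that lies $r\geq1$ steps earlier on its diagonal. Let $s'$ and $s$ be their chosen times, and put $\Delta:=w_{t'}(x)-w_t(x)$. Both $s$ and $s'$ are at least $t'$. Using $s$ in the definition of $A(t',v)$ and $s'$ in that of $A(t,v')$, we obtain from \eqref{eq:colour} that
\begin{align*}
A(t,v)\geq A(t',v)&\geq A(t,v)-\eta-\Delta+v(t'-t),\\
A(t,v')&\geq A(t',v')-\eta+\Delta-v'(t'-t).
\end{align*}
Adding these inequalities gives
\[
A(t,v')-A(t',v')\geq(v-v')(t'-t)-2\eta=r^2\alpha-2\eta\geq r\alpha/2.
\]

Now fix a row $v'=v_j$ with $j\geq1$. Working from right to left, we can select disjoint intervals $(t,t']$ of the above kind that cover all marked points of the row. An interval of $r$ steps contains at most $r$ of them, and $A(\cdot,v')$ decreases by at most one in total. The row therefore has at most $2/\alpha=J/8$ marked points. The $2n$ rows together have at most $nJ/4$, a contradiction.
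\end{proof}

\subsection{Leak rates and cells}

\begin{lemma}\label{le:leak}
Let $D\subseteq\X$.
\begin{itemize}
\item[(i)] Under every policy, and from every starting time and state, the expected time to leave $D$ is at most $1/\lambda(D)$.
\item[(ii)] If $D\neq\emptyset$, there are a $Q\in\Qs$ and a distribution $\pi$ on $D$ such that, for all $r\geq0$, the homogeneous chain with rate matrix $Q$ and initial distribution $\pi$ leaves $D$ by time $r$ with probability at most $r\lambda(D)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), let $h$ attain $\lambda(D)$. Then $0\leq h\leq1$ and $Q_sh\geq\lambda(D)$ on $D$, so the claim follows from Dynkin's formula.

For (ii), consider the row vectors $\pi Q$, with $\pi$ a distribution on $D$ and $Q\in\Qs$. They form a compact set, which is convex because $\Qs$ is convex and its rows can be chosen independently. By the minimax theorem, one of them satisfies $\pi Qh\leq\lambda(D)$ for all $0\leq h\leq1$. Let $h_r(x)$ be the probability that the chain with matrix $Q$, started in $x$, has been outside $D$ by time $r$. On $D$ we have $h_0=0$ and $\partial_rh_r=Qh_r$. Hence $\partial_r(\pi h_r)\leq\lambda(D)$.
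\end{proof}

From now on, $w=\varphi(u)$, and $M$, $a_x$ and $A$ refer to this curve.

\begin{definition}
Let $T>0$ and $0<\kappa\leq1/8$. Let $\Cs$ be a family of disjoint non-empty subsets of $\X$, called \emph{cells}, and let $F$ be the set of states in no cell. The family is \emph{$(T,\kappa)$-admissible} if $\lambda(F)\geq1/(\kappa^2T)$ and
\[
\max_Cu_t-\min_Cu_t\leq2\kappa(\abs{C}-1)\qquad\text{for all }C\in\Cs\text{ and }t\geq T.
\]
A cell $C$ is \emph{active} if $\lambda(F\cup C)>\kappa/T$.
\end{definition}

\begin{lemma}\label{le:reduce}
Let $\Cs$ be $(T,\kappa)$-admissible, with $n$ active cells.
\begin{itemize}
\item[(i)] If $n=0$, then $T\,M(3T)\leq74\,\Gamma N^2\kappa$.
\item[(ii)] If $\kappa=1/(144\,\Gamma N^4)$, then $T\,M(3T)\leq32n+5$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Y$ contain one state of each active cell. We show that \eqref{eq:few} holds with
\[
v_0:=2\Gamma\kappa/T\qquad\text{and}\qquad\eta:=36\,\Gamma N\kappa.
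\]
Then (i) follows from Lemma~\ref{le:speed} with $t=T$ and $r=2T$, and (ii) follows from Lemma~\ref{le:few}.

Fix $t\geq T$ and $\delta\geq0$. Put $B:=\X\setminus F$ and $R:=\kappa T$. By Lemma~\ref{le:leak}(i) and Markov's inequality, under any policy the chain stays out of $B$ during a given interval of length $R$ with probability at most $\kappa$.

\emph{Reduction to $B$.} Start in a state $x$ and use the optimal policy for the horizon $t$. Let $S$ be the hitting time of $B$, and let $\nu$ be the distribution of $X_S$ given $S\leq R$. For $t'\in\{t,t+\delta\}$, Eqn.~\eqref{eq:speed} gives
\[
\abs{\E\,u_{t'-(S\wedge R)}(X_{S\wedge R})-\nu u_{t'}}\leq\kappa+R\cdot8N/T\leq9N\kappa.
\]
The process in \eqref{eq:sub} is a martingale for $H=t$ and a submartingale for $H=t+\delta$. Optional stopping therefore yields
\[
u_{t+\delta}(x)\leq\nu u_{t+\delta}+9N\kappa,\qquad u_t(x)\geq\nu u_t-9N\kappa.
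\]
By Eqn.~\eqref{eq:gauge},
\begin{equation}\label{eq:toB}
w_{t+\delta}(x)-w_t(x)\leq\max_{b\in B}\big(w_{t+\delta}(b)-w_t(b)\big)+18\,\Gamma N\kappa.
\end{equation}

\emph{Active cells.} If $b$ lies in the same cell as $y\in Y$, admissibility gives
\begin{equation}\label{eq:active}
w_{t+\delta}(b)-w_t(b)\leq w_{t+\delta}(y)-w_t(y)+4\,\Gamma N\kappa.
\end{equation}

\emph{Other cells.} Let $b$ lie in a cell $C$ that is not active. Run the chain of Lemma~\ref{le:leak}(ii) for $D=F\cup C$, and put $Z_s:=u_{H-s}(X_s)$ with $H:=t+\delta+2R$. Let $S_0$ be the hitting time of $B$. Let $S_1$ be the first time from $\delta+R$ onwards at which the chain is in $B$, capped at $\delta+2R$. The events
\[
E_0:=\{S_0\leq R,\ X_{S_0}\in C\},\qquad E_1:=\{X_{S_1}\in C\}
\]
can only fail if the chain avoids $B$ for a time $R$ or leaves $D$. Hence
\[
\Prob(E_0^c)\leq\kappa+\kappa^2\leq1/2,\qquad\Prob(E_1^c)\leq\kappa+(\delta+2R)\kappa/T\leq2\kappa+\kappa\delta/T.
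\]
By admissibility and Eqn.~\eqref{eq:speed}, $Z_{S_0}\geq u_{t+\delta}(b)-10N\kappa$ on $E_0$ and $Z_{S_1}\leq u_t(b)+6N\kappa$ on $E_1$. Apply optional stopping between $S_0\wedge R$ and $S_1$ on the event $E_0$. Since $Z\leq1$, this gives
\[
\Prob(E_0)\big(u_{t+\delta}(b)-10N\kappa\big)\leq\Prob(E_0)\big(u_t(b)+6N\kappa\big)+\Prob(E_1^c).
\]
Thus $u_{t+\delta}(b)-u_t(b)\leq18N\kappa+2\kappa\delta/T$, and so
\begin{equation}\label{eq:passive}
w_{t+\delta}(b)-w_t(b)\leq18\,\Gamma N\kappa+v_0\delta.
\end{equation}
Insert \eqref{eq:active} and \eqref{eq:passive} into \eqref{eq:toB}, subtract $v\delta$ and take the supremum over $\delta$. This proves \eqref{eq:few}.
\end{proof}

\begin{lemma}\label{le:coarsen}
Let $\kappa=1/(144\,\Gamma N^4)$, and let $\Cs$ be $(T,\kappa)$-admissible with $n$ active cells. Then there is a $(T/\kappa^6,\kappa)$-admissible family with at most $\abs{\Cs}-n/2$ cells.
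\end{lemma}
\begin{proof}
Put $R:=T/\kappa^3$ and $T':=T/\kappa^6$. Say that a cell $C$ \emph{leads to} a cell $C'$ if, for some $Q\in\Qs$ and $x\in C$, the homogeneous chain started in $x$ hits $C'$ by time $R$ with probability at least $1-\kappa$. In that case, \eqref{eq:sub} and \eqref{eq:speed} show that for $t\geq T'$,
\[
\min_Cu_t\leq\max_{C'}u_t+\kappa+8NR/t\leq\max_{C'}u_t+2\kappa.
\]
Call two cells \emph{linked} if each leads to the other. For $t\geq T'$, the oscillation of $u_t$ on the union of two linked cells is then at most
\[
2\kappa(\abs{C}-1)+2\kappa(\abs{C'}-1)+2\kappa=2\kappa(\abs{C\cup C'}-1).
\]

Choose a maximal collection of disjoint linked pairs among the active cells, and merge each pair. Let $\mathcal{U}$ be the set of remaining active cells; no two of them are linked. Delete these cells, so that the set of uncovered states becomes $F':=F\cup\bigcup\mathcal{U}$. The number of cells has decreased by at least $n/2$. It remains to prove that
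\[
\lambda(F')\geq1/(\kappa^2T')=\kappa/R.
\]

Suppose not, and run the chain of Lemma~\ref{le:leak}(ii) for $D=F'$. Let $\sigma$ be the minimum of $R$ and the exit time from $F'$. Then
\begin{equation}\label{eq:long}
\E\,\sigma\geq(1-\kappa)R\geq T/(2\kappa^3).
\end{equation}
Let $S_0$ be the first time at which the chain is in a cell of $\Cs$. Given $S_i<\sigma$, let $S_{i+1}$ be the first later time at which it is in a different cell of $\Cs$. If $S_i<\sigma$, then $X_{S_i}$ lies in a cell of $\mathcal{U}$, which is active. By Lemma~\ref{le:leak}(i), the conditional expectation of $S_{i+1}-S_i$ is then at most $T/\kappa$, and also $\E\,S_0\leq T/\kappa$. Let $m$ be the number of $i\geq1$ with $S_i<\sigma$. Summing over $i$ gives
\[
\E\,\sigma\leq(2+\E\,m)\,T/\kappa.
\]

Consider two cells of $\mathcal{U}$. One of them, say $C$, does not lead to the other, $C'$. By the strong Markov property, the chain completes $j$ successive passages from $C$ to $C'$ by time $R$ with probability at most $(1-\kappa)^j$. The number of passages from $C'$ to $C$ exceeds the number from $C$ to $C'$ by at most one. This pair of cells therefore contributes at most $2/\kappa$ to $\E\,m$.

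It follows that $\E\,m\leq N(N-1)/\kappa$, and so $\E\,\sigma\leq N^2T/\kappa^2$. This contradicts \eqref{eq:long}, because $\kappa<1/(2N^2)$.
\end{proof}

\subsection{Proofs of the results}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:log}]
We prove that
\begin{equation}\label{eq:master}
\int_0^\infty M(t)\dd t\leq6000\,N\ln(eN\Gamma).
\end{equation}
With $g(T):=T\,M(3T)$, the integral equals $3\int_0^\infty g(T)\dd T/T$. We split $g$ into $(g-5)_+$ and $\min\{g,5\}$.

\emph{Large values.} Let $\kappa:=1/(144\,\Gamma N^4)$. For every $T_0>0$, the family of all singletons is $(T_0,\kappa)$-admissible. Apply Lemma~\ref{le:coarsen} repeatedly. This gives admissible families at the times $T_j:=T_0\kappa^{-6j}$, whose numbers $n_j$ of active cells satisfy $\sum_jn_j\leq2N$. By Lemma~\ref{le:reduce}(ii),
\[
\sum_{j\geq0}\big(g(T_j)-5\big)_+\leq64N.
\]
Integrate over $\ln T_0$ in an interval of length $6\ln(1/\kappa)$, and let this interval move to $-\infty$. We obtain
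\begin{equation}\label{eq:large}
\int_0^\infty(g-5)_+\frac{\dd T}{T}\leq384\,N\ln(144\,\Gamma N^4).
\end{equation}

\emph{Small values.} Let $\lambda_k$ be the largest leak rate of a set of $k$ states, so that
\[
\infty=\lambda_0\geq\lambda_1\geq\dots\geq\lambda_N=0.
\]
Suppose that $1/\lambda_k<T<1/\lambda_{k+1}$, and put
\[
\kappa_T:=\max\{(T\lambda_k)^{-1/2},\,T\lambda_{k+1}\}.
\]
Take a set $F$ that attains $\lambda_k$, and let the other states be singleton cells. For every positive $\kappa\in[\kappa_T,1/8]$, this family is $(T,\kappa)$-admissible and has no active cells.

Put $K:=74\,\Gamma N^2$. If $\kappa_T\leq1/8$, Lemma~\ref{le:reduce}(i) gives $g(T)\leq K\kappa_T$. Otherwise, $K\kappa_T>5$. In both cases,
\[
\min\{g(T),5\}\leq\min\{K(T\lambda_k)^{-1/2},5\}+\min\{KT\lambda_{k+1},5\}.
\]
Since $\int_0^1\min\{Ka,5\}\dd a/a=5(1+\ln(K/5))$, summing over the at most $N$ intervals yields
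\begin{equation}\label{eq:small}
\int_0^\infty\min\{g,5\}\frac{\dd T}{T}\leq15\,N\big(1+\ln(K/5)\big).
\end{equation}

Let $L:=\ln(eN\Gamma)\geq1+\ln2$. Then $\ln(144\,\Gamma N^4)\leq5L$ and $1+\ln(K/5)\leq4L$. Thus \eqref{eq:large} and \eqref{eq:small} bound the integral in \eqref{eq:master} by $3(1920+60)NL$, which proves \eqref{eq:master}.

The total increase of each component of $w$ is at most $\int M$. As $0\leq w\leq1$, its total variation is at most $1+2\int M$. The identity for $\varphi$ now gives Theorem~\ref{th:main}: the claim for $\uT_t$ follows by conjugacy, and Eqn.~\eqref{eq:length} by summing over the states. The choice $\varphi=\varphi_\ell$ gives Theorem~\ref{th:log} for lower expectations. For upper expectations, use $\uT_tf=1-\lT_t(1-f)$ and $\varphi(a)=1-\varphi_\ell(1-a)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cycle}]
Let the chain jump from $x$ to $x+1$ modulo $N$ at rate one, and take $f(x)=\cos(2\pi x/N)$. Then $[e^{tQ}f](0)=e^{-at}\cos(bt)$, with $a=1-\cos(2\pi/N)$ and $b=\sin(2\pi/N)$. Sampling at the multiples of $\pi/b$ shows that the total variation is at least
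\[
\coth\Big(\frac{\pi a}{2b}\Big)\geq\frac{2}{\pi\tan(\pi/N)}\geq\frac{2N}{3\sqrt3\,\pi}\geq\frac{2N}{17}.
\]
Finally, $\norm{f}_v\leq2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:game}]
Consider a path $z_0,\dots,z_m$ of $\{0,1\}$-vectors in which each step changes one coordinate. Call it \emph{irreversible} if the following holds for all $l>j$. If the step from $z_j$ raises coordinate $i$, then $z_l\geq z_j$ implies $z_l(i)=1$. If it lowers coordinate $i$, then $z_l\leq z_j$ implies $z_l(i)=0$.

We construct irreversible paths $P_k$ on $k$ pairs of coordinates, in which each pair starts and ends as $(0,1)$ or $(1,0)$. Let $P_1$ be $(0,1),(1,1),(1,0)$. To obtain $P_{k+1}$, run $P_k$ with a new pair held at $(0,1)$, and then move this pair through $(1,1)$ to $(1,0)$. Finally, run $P_k$ again, with the coordinates within pairs swapped where necessary so that it starts where the first run ended.

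This path is irreversible. Indeed, the vectors whose new pair is $(1,0)$ are incomparable with those of the first run. The vector whose new pair is $(1,1)$ agrees with the end of the first run on the old coordinates. The two middle steps are never undone.

The first coordinate changes $2^{k-1}$ times along $P_k$. Append two coordinates with constant values $0$ and $1$. If the step from $z_j$ changes coordinate $i$, let $G_jg$ vanish outside $i$, and put
\[
[G_jg](i):=\Big(\min_{y\colon z_j(y)=1}g(y)-g(i)\Big)_+\qquad\text{or}\qquad[G_jg](i):=-\Big(g(i)-\max_{y\colon z_j(y)=0}g(y)\Big)_+,
\]
according as the step raises or lowers it. On the segment $[z_j,z_{j+1}]$ we have $G_jg=z_{j+1}-g$. On every later segment $G_jg=0$. Otherwise, thresholding $g$ at a suitable level would give an endpoint of that segment that violates irreversibility.

Let $G:=\sum_j\theta^jG_j$ with $0<\theta\leq1/2$. This operator is Lipschitz, is unchanged by adding constants to its argument, and satisfies R1 and R3. Also, $[Gg](i)$ is non-decreasing in $g(y)$ for $y\neq i$. Hence R4 holds, and the flow is monotone and non-expansive.

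The curve $s\mapsto z_{j+1}+e^{-\theta^js}(z_j-z_{j+1})$ solves $g'=Gg$ up to a defect of norm at most $2\theta^{j+1}$. In time $c/\theta^j$, the flow therefore takes $z_j$ to within $e^{-c}+2c\theta$ of $z_{j+1}$. Choose $c$ and then $\theta$ such that $m(e^{-c}+2c\theta)\leq1/4$. By non-expansiveness, the solution from $f:=z_0$ passes within $1/4$ of every $z_j$ in turn. Its first component thus has total variation at least $2^{k-2}$.
\end{proof}

\section{Extra material and proofs for Section~\ref{sec:errors}}

\begin{proof}[Proof of Theorem~\ref{th:euler}]
For a step that starts at time $s$,
\[
\norm{u_{s+\delta_i}-(I+\delta_i\lQ)u_s}\leq\int_0^{\delta_i}\norm{\lQ u_{s+r}-\lQ u_s}\dd r\leq\delta\norm{\lQ}\int_s^{s+\delta_i}\norm{u_r'}\dd r.
\]
The operators $I+\delta_i\lQ$ are non-expansive, so the total error is at most the sum of these local errors. Now apply Eqn.~\eqref{eq:length}.
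\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:limit}]
Assume that $0\leq f\leq1$. The set of functions $h\leq u_t$ with $\lQ h\geq0$ contains $0$ and is closed. It is also closed under pointwise maxima, because $[\lQ h](x)$ is non-decreasing in $h(y)$ for $y\neq x$. It therefore has a largest element $h_t$.

Since $\lQ h_t\geq0$, the process $h_t(X_s)$ is a submartingale under every policy. Hence $h_t\leq\lT_sh_t\leq u_{t+s}$, and so $h_t\leq u_\infty$.

For the other direction, take $\varphi$ to be the identity and put $r:=\int_t^\infty M$. Then $u_\infty-r\leq u_t$. Also, $\lQ u_\infty=\lim_su_s'=0$. Thus $u_\infty-r\leq h_t$.

Let the states outside $F$ be singleton cells. By the maximality of $F$, none of them is ever active. If $F=\emptyset$, Lemma~\ref{le:reduce}(i) applies for every $\kappa\leq1/8$, and so $r=0$. Otherwise, it gives $T\,M(3T)\leq74N^2(\lambda(F)T)^{-1/2}$ whenever $\lambda(F)T\geq64$. For $\lambda(F)t\geq192$, integration yields
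\[
r\leq444\sqrt3\,N^2(\lambda(F)t)^{-1/2}\leq800N^2(\lambda(F)t)^{-1/2}.
\]
For smaller $t$, the claimed width exceeds one, and there is nothing to prove.
\end{proof}

For Theorem~\ref{th:pert}, we bound the local time of a martingale along a moving level. The first step of the proof is a discrete form of Tanaka's formula.

\begin{lemma}\label{le:local}
Let $Z_0,\dots,Z_J$ be a martingale with values in $[0,1]$ and mean $p>0$, and let $b_0,\dots,b_{J-1}\in[0,1]$ be deterministic. Put
\[
\Lambda:=\ln(1+1/p),\qquad L:=\sum_{j=1}^{J-1}\abs{\ln(p+b_j)-\ln(p+b_{j-1})}.
\]
Then
\[
\sum_{j=0}^{J-1}\E\big(\abs{Z_{j+1}-Z_j};\,Z_j=b_j\big)\leq21\,p\sqrt{\Lambda(\Lambda+L)}.
\]
\end{lemma}
\begin{proof}
The function $U_j(a):=\E(Z_j-a)_+$ is convex in $a\in[0,1]$ and non-decreasing in $j$. It takes values in $[0,p]$, and $U_j(1)=0$. By the conditional Jensen inequality,
\begin{equation}\label{eq:tanaka}
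\tfrac12\,\E\big(\abs{Z_{j+1}-Z_j};\,Z_j=b_j\big)\leq U_{j+1}(b_j)-U_j(b_j).
\end{equation}

We approximate $U_j$ using finitely many slopes. Let $S:=\sqrt{\Lambda(\Lambda+L)}$, $k:=\lceil S\rceil$ and $\theta:=\Lambda/k\leq1$. For $0\leq i\leq k$, put $q_i:=p(e^{i\theta}-1)$, so that $q_0=0$ and $q_k=1$. Define
\[
c_j(q):=\min_{0\leq a\leq1}\big(U_j(a)+qa\big),\qquad\widetilde U_j(a):=\max_i\big(c_j(q_i)-q_ia\big),\qquad W_j:=U_j-\widetilde U_j.
\]
Each $c_j(q_i)$ lies in $[0,p]$ and is non-decreasing in $j$, and $c_j(0)=0$. Therefore
\begin{equation}\label{eq:tilde}
\sum_j\big(\widetilde U_{j+1}(b_j)-\widetilde U_j(b_j)\big)\leq\sum_j\sum_{i=1}^k\big(c_{j+1}(q_i)-c_j(q_i)\big)\leq kp.
\end{equation}

Consider an $a\in(0,1)$ at which $U_j$ and $\widetilde U_j$ are both differentiable. By Markov's inequality,
\[
q:=-U_j'(a)=\Prob(Z_j>a)\leq2p/(p+a).
\]
Choose $i$ with $q_i\leq q\leq q_{i+1}$. The concave function $q'\mapsto c_j(q')-q'a$ is maximal at $q$, so its maximum over the grid is attained at $q_i$ or $q_{i+1}$. Hence $-\widetilde U_j'(a)$ is one of these two numbers, and
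\[
\abs{W_j'(a)}\leq q_{i+1}-q_i\leq2\theta(q+p)\leq8\theta p/(p+a).
\]
Moreover, $W_j\geq0$ and $W_j(1)=0$, so $W_j\leq8\theta p\Lambda$. Summation by parts now gives
\begin{align*}
\sum_j\big(W_{j+1}(b_j)-W_j(b_j)\big)&=W_J(b_{J-1})-W_0(b_0)+\sum_{j=1}^{J-1}\big(W_j(b_{j-1})-W_j(b_j)\big)\\
&\leq8\theta p(\Lambda+L)\leq8pS.
\end{align*}
Since $S\geq\ln2$, we have $k\leq5S/2$. Combining the last bound with \eqref{eq:tanaka} and \eqref{eq:tilde} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pert}]
We may assume that $\epsilon\leq1$, because $\omega(q)\geq q$. By continuity, we may also assume that $t<\infty$.

Consider the $\epsilon$-close pairs of matrices from the two sets that define $\lQ$ and $\lQ'$. For each state, take the closure of the resulting set of pairs of rows. Let $\mathcal{P}$ consist of all pairs $(Q,Q')$ assembled from these rows. It is compact, and all its pairs are $\epsilon$-close. For $0\leq\theta\leq1$, write $Q^\theta:=(1-\theta)Q+\theta Q'$, and let $\lQ^\theta$ be the lower envelope of these matrices over $\mathcal{P}$. Then $\lQ^0=\lQ$ and $\lQ^1=\lQ'$. Let $u^\theta$ solve Eqn.~\eqref{eq:ode} for $\lQ^\theta$, and put $p(\theta):=u^\theta_t(x)$.

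Any measurable path $(Q_s,Q_s')$ in $\mathcal{P}$ gives a function $\psi(\theta):=\E(f(X_t)\mid X_0=x)$, where $X$ has rate matrices $Q^\theta_s$. As in Section~\ref{sec:chains}, $p(\theta)$ is the minimum of $\psi(\theta)$ over all paths. For our fixed $t$ and $\mathcal{P}$, the functions $\psi$ are differentiable and uniformly Lipschitz. Hence $p$ is Lipschitz.

Fix a $\theta\in(0,1)$ at which $p$ is differentiable, and take an optimal path for this $\theta$. As $\psi-p$ is minimal at $\theta$, the derivatives of $\psi$ and $p$ agree there. Let $\mu_s$ be the distribution of $X_s$. Duhamel's formula gives
\[
\frac{\mathrm{d}p}{\mathrm{d}\theta}=\int_0^t\sum_z\mu_s(z)\sum_{y\neq z}(Q_s'-Q_s)(z,y)\big(u^\theta_{t-s}(y)-u^\theta_{t-s}(z)\big)\dd s.
\]
Off the diagonal, $\abs{Q_s'-Q_s}\leq(e^\epsilon-1)Q_s^\theta\leq2\epsilon Q_s^\theta$. Thus $\abs{\mathrm{d}p/\mathrm{d}\theta}\leq2\epsilon\sum_zV_z$, where
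\[
V_z:=\int_0^t\mu_s(z)\sum_{y\neq z}Q_s^\theta(z,y)\,\abs{u^\theta_{t-s}(y)-u^\theta_{t-s}(z)}\dd s.
\]

If $p(\theta)=0$, then $\theta$ minimises $p$, and the derivative is zero. Otherwise, put $s_j:=jt/J$, $Z_j:=u^\theta_{t-s_j}(X_{s_j})$ and $b_j:=u^\theta_{t-s_j}(z)$. Then $Z$ is a martingale with mean $p(\theta)$, and $X_{s_j}=z$ implies $Z_j=b_j$. The rates are bounded, and $\mu$ and $u^\theta$ are Lipschitz in time. Keeping only the contribution of a jump out of $z$, we find
\[
\sum_j\E\big(\abs{Z_{j+1}-Z_j};\,Z_j=b_j\big)\geq V_z-O(1/J).
\]
Apply Lemma~\ref{le:local}, bound $L$ by Theorem~\ref{th:log} with $\ell=p(\theta)$, and let $J\to\infty$. This yields
\[
V_z\leq21\,p(\theta)\ln\big(1+1/p(\theta)\big)\sqrt{2+12000\,N\ln\big(2eN/p(\theta)\big)}\leq3000\sqrt N\,\omega(p(\theta)).
\]
We conclude that, for almost every $\theta$,
\[
\abs{\mathrm{d}p/\mathrm{d}\theta}\leq6000\,N^{3/2}\epsilon\,\omega(p(\theta)).
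\]
Suppose, by symmetry, that $p(0)\leq p(1)$. Integrate this inequality up to the first $\theta$ with $p(\theta)=p(1)$. Since $\omega$ is increasing, the theorem follows.

For upper expectations, use maximising paths and the second assertion of Theorem~\ref{th:log}. The argument is otherwise unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
(i) For bounded $N$, it suffices to perturb a single transition. Extra states can be made absorbing. We may therefore take $N=2n+1$ with $n$ large. We may also take $\epsilon\leq n^{-3/2}/20$, since an example for some $\epsilon$ serves for all larger ones.

For $\tau\in[\sqrt n,\sqrt n+1]$, let $Q_\tau$ be the rate matrix on $\{0,\dots,n\}$ with jumps $k\to k-1$ at rate one and $0\to n$ at rate $1/\tau$. If $(1+\tau z)(1+z)^n=1$, then $g_\tau(k):=(1+z)^{-k}$ is an eigenvector with eigenvalue $z$. Write $z=\xi/n$. Uniformly for $\abs{\xi}\leq8$,
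\[
n\ln(1+\xi/n)+\ln(1+\tau\xi/n)=(1+\tau/n)\xi+O(1/n).
\]
By Rouch\'e's theorem, the left-hand side equals $2\pi\mathrm{i}$ at a unique $\xi$ near $2\pi\mathrm{i}$, and $\xi=2\pi\mathrm{i}/(1+\tau/n)+O(1/n)$. The corresponding eigenvalue satisfies $\operatorname{Re}z=O(n^{-2})$. Implicit differentiation shows that $n^2\,\mathrm{d}z/\mathrm{d}\tau\to-2\pi\mathrm{i}$, uniformly in $\tau$.

Take $t=n^2$ and $\abs{\tau-\tau'}\leq1/10$. Then $\abs{e^{tz(\tau)}-e^{tz(\tau')}}\geq c_1\abs{\tau-\tau'}$ for a constant $c_1>0$, whereas $\norm{g_\tau-g_{\tau'}}=O(\abs{\tau-\tau'}/n)$. Consequently,
\[
\abs{[e^{tQ_\tau}g_\tau](0)-[e^{tQ_{\tau'}}g_\tau](0)}\geq c_1\abs{\tau-\tau'}/2.
\]
As $\norm{g_\tau}=O(1)$, translating and rescaling the real or imaginary part of $g_\tau$ gives a function $0\leq f\leq1$ for which the difference is at least $c_2\abs{\tau-\tau'}$, with $c_2>0$ constant.

Now replace the jump $0\to n$ by a ladder of new states $y_1,\dots,y_n$. The chain jumps from $0$ to $y_1$ at rate $2^n/\sqrt n$, and from $y_i$ to $y_{i+1}$ at rate $\rho$, where $y_{n+1}:=n$. It falls back from each of $y_1,\dots,y_n$ to $0$ at rate $\rho$ under $Q$ and at rate $e^\epsilon\rho$ under $Q'$. These matrices are $\epsilon$-close.

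As $\rho\to\infty$, the time spent on the ladder vanishes. The two distributions at time $t$ then converge to those for $Q_\tau$ and $Q_{\tau'}$, with
\[
\tau=\sqrt n,\qquad\tau'=\sqrt n\,\Big(\frac{1+e^\epsilon}{2}\Big)^n.
\]
Since $n^{3/2}\epsilon/2\leq\tau'-\tau\leq2n^{3/2}\epsilon\leq1/10$, the claim follows for large $\rho$.

(ii) We use the classical amplification by repeated majority votes. We define a procedure $R_k(a;b,c)$ that uses $2k$ auxiliary states. It moves the chain from $a$ to $c$ with probability $p_k$ and from $a$ to $b$ otherwise, and it leaves the chain alone in any other non-auxiliary state.

The procedure $R_0(a;b,c)$ switches on the rates $1$ from $a$ to $b$ and $e^\epsilon$ from $a$ to $c$ for a long time. Its probability of not jumping can be made arbitrarily small, so we first ignore it. Then $p_0=e^\epsilon/(1+e^\epsilon)$.

With two new auxiliary states $d$ and $d'$, let $R_{k+1}(a;b,c)$ run
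\[
R_k(a;d,d'),\quad R_k(d;b,a),\quad R_k(d';a,c),\quad R_k(a;b,c)
\]
in this order. Then $p_{k+1}=3p_k^2-2p_k^3$. This map fixes $1/2$ and has derivative $3/2$ there, so
\[
p_k=1/2+(3/2)^k\epsilon/4+o(\epsilon).
\]
Compare this chain with the one for $\epsilon=0$. For small $\epsilon$, and sufficiently long runs of $R_0$, their probabilities of ending in $c$ differ by at least $(3/2)^k\epsilon/5$.
\end{proof}

\end{document}
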